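# Geometry-robust solvers for planar Isogeometric Analysis are dense linear solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid solvers for Isogeometric Analysis can be made robust in the grid size and the spline degree, but their convergence degrades if the geometry function is distorted. We show that removing this dependence is at least as hard as solving general dense linear systems. For every fixed degree $p\ge2$, any $n\times n$ system can be encoded in a spline parameterization of the unit square with $O(n^2)$ control points. A rough approximation to the Galerkin solution of the Laplace equation then solves the system to a prescribed accuracy. The distortion is polynomial in $n$, the size of the solution and the inverse accuracy. One patch with uniform knots and maximum smoothness suffices if the geometry function lives on the finest grid. With $O(n^2)$ patches, any fixed number of refinements is allowed. Hence a solver that needs $N^\alpha$ operations for $N$ unknowns on every geometry solves dense systems in $n^{2\alpha}$ operations, up to logarithms. The same holds for a stable smoother that makes the single-patch two-grid method converge uniformly. Unless polynomially conditioned dense systems can be solved faster than by matrix multiplication, nested dissection has the optimal exponent among geometry-robust solvers.

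## 1. Introduction

In Isogeometric Analysis (IgA), see [11], splines serve two purposes. They describe the geometry function, which maps a parameter domain onto the physical domain, and they provide the trial and test functions. Complicated domains are composed of several patches, each with a geometry function of its own.

Much work has gone into solvers whose convergence depends little on the grid size and the spline degree. Examples are multigrid with the subspace corrected mass smoother [10], its multi-patch versions [21, 22] and fast diagonalization [18]. These methods compare the stiffness matrix with that of the undistorted parameter domain, so they slow down on distorted geometries. Several remedies help in experiments: preconditioners that carry some geometry information [15], hybrid smoothers that include Gauss-Seidel sweeps [19, 22], and incomplete factorizations [23]. Takacs [22] closes by asking for better ways to build the geometry into the smoother. We ask how far this can go. Is there a fast solver whose cost does not depend on the geometry function at all?

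For a fixed degree and $N$ unknowns in the plane, two kinds of bounds are known. Iterative methods have nearly linear cost in $N$, multiplied by a power of the distortion. Nested dissection [9, 14] is insensitive to the geometry but needs $O(N^{3/2})$ operations. Fast matrix multiplication with exponent $\omega$ lowers this to $N^{\omega/2+o(1)}$. One might hope to combine the advantages, since graph Laplacians with arbitrary weights can be solved in nearly linear time [20]. That result carries over to finite elements under assumptions on the mesh quality [5].

We prove that any such improvement is an improvement for dense linear algebra. For every fixed degree $p\ge 2$, an arbitrary $n\times n$ system reduces to one Galerkin discretization of the Laplace equation on the unit square with $N=O(n^2)$ (Theorem 1). Thus, a geometry-robust solver with exponent below $3/2$ is a subcubic dense solver. One with exponent below $\omega/2$ solves dense systems faster than matrix multiplication. No such algorithm is known, cf. [1], and Bafna and Vyas [3] give conditional evidence against it. (A recent preprint [16] gives $\omega\le 9/4$.) In our single-patch examples, the coarse-grid problem is easy. So the obstruction applies to the smoother itself (Corollary 5).

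These results are reductions, not unconditional lower bounds. They concern the worst case over geometry functions whose number of control points is proportional to $N$. They say nothing about one fixed geometry under unlimited refinement.

Reductions from general to structured linear systems were introduced by Kyng and Zhang [13] for trusses and related matrices, and extended to Laplacians of simplicial complexes in [8]. There, a graph or complex is built to fit a given sparse system. Here, the domain, the scalar equation and the tensor-product structure are prescribed, and only the control points are free. Our tool is locking by flat elements, which is known from Babuška and Aziz [2] and Kučera [12], see also [17]. The piecewise affine functions of Section 3 are liftings in the sense of the Maxwell-Cremona correspondence, cf. [24]. The new step is to make locking in a planar isoparametric mesh transmit a slope across a region that is not thin. On a single patch, this is done by the smoothness of the splines.

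Section 2 fixes the model problem and the discretizations. Section 3 explains the encoding and states the main theorem. The single-patch construction is given in Section 4 and applied to smoothers in Section 5. Section 6 treats multi-patch domains, and Section 7 lists open questions. The longer proofs are collected in the Appendix.

## 2. Model problem and Galerkin discretizations

Let $\Omega=\widehat\Omega=(0,1)^2$. We consider
$$-\Delta u=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega,$$
and two classes of isoparametric discretizations of a fixed degree $p\ge2$.

* **The single-patch class $\mathcal S_p$.** The space $\widehat V$ consists of the tensor-product splines of degree $p$ and smoothness $C^{p-1}$ on $\widehat\Omega$. In each direction, the grid is uniform and has an even number of knot spans. The geometry function $G\in\widehat V^2$ is a diffeomorphism of the closed unit square, and $V:=\{\hat v\circ G^{-1}:\hat v\in\widehat V\}$.
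* **The multi-patch class $\mathcal M_{p,\ell}$**, for fixed $\ell\ge0$. The patches $\Omega_k=G_k(\widehat\Omega)$ form a Cartesian array. The $G_k$ are polynomial diffeomorphisms of degree at most $p$ in each variable, which agree on the interfaces. The space $V$ consists of the continuous functions whose pull-backs are $C^{p-1}$ splines of degree $p$ with grid size $2^{-\ell}$. For $\ell=0$, these are the classical isoparametric quadrilateral elements.

Let $N:=\dim V$ and let $g$ be the trace of a function in $V$. The Galerkin solution $u_h$ minimizes $|v|_{H^1(\Omega)}$ among all $v\in V$ with boundary values $g$. As in [22], we measure the distortion by
$$\kappa:=\max_k\|\nabla G_k\|_{L_\infty(\widehat\Omega)}\|(\nabla G_k)^{-1}\|_{L_\infty(\widehat\Omega)},$$
where $G_1=G$ in the single-patch case.

A *solver* receives the control points and the coefficients of $g$. It returns some $v\in V$ with boundary values $g$ and
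$$|v-u_h|_{H^1(\Omega)}\le|u_h|_{H^1(\Omega)}.\tag{1}$$
We say that it has *cost* $(\alpha,\beta)$, where $\alpha\ge1$ and $\beta\ge0$, if it needs at most $N^\alpha\kappa^\beta\log^{O(1)}(N\kappa)$ arithmetic operations. It is *geometry-robust* if $\beta=0$.

We write $a\lesssim b$ if $a\le Cb$ with a constant $C$ that depends only on $p$ and $\ell$. We write $a\eqsim b$ if $a\lesssim b\lesssim a$.

## 3. Encoding a linear system in the geometry function

Consider a system $Dz=b$, scaled such that $D\in[-1,1]^{n\times n}$.

**Theorem 1.** *Fix $p\ge2$ and one of the classes $\mathcal S_p$ and $\mathcal M_{p,\ell}$. For every $D\in[-1,1]^{n\times n}$ and $\delta\in(0,\frac12]$, the class contains a discretization with $N\lesssim n^2$ and $\kappa\lesssim\delta^{-1}$ that has the following property. There are linear maps $b\mapsto g_b$ from $\mathbb R^n$ to the boundary data and $v\mapsto z(v)$ from $V$ to $\mathbb R^n$ such that:*

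*(a) Every $v\in V$ with boundary values $g_b$ satisfies*
$$\|b-Dz(v)\|_\infty\lesssim n^2\delta^{1/4}\,|v|_{H^1(\Omega)}.$$

*(b) If $Dz^*=b$, the Galerkin solution for $g_b$ satisfies $|u_h|_{H^1(\Omega)}\lesssim n^2\|z^*\|_1$.*

*The control points, $g_b$ and $z(v)$ can be computed with $O(n^2)$ rational operations.*

The proof is given in the Appendix. Note that the bound in (b) does not depend on $\delta$.

**Corollary 2.** *Assume that one of the classes admits a solver with cost $(\alpha,\beta)$. Let $D\in[-1,1]^{n\times n}$, $b\in\mathbb R^n$, $\Lambda\ge1$ and $\epsilon\in(0,\frac12]$ be given, and assume that $Dz^*=b$ has a solution with $\|z^*\|_1\le\Lambda\|b\|_\infty$. Then a vector $z$ with $\|b-Dz\|_\infty\le\epsilon\|b\|_\infty$ can be computed in*
$$n^{2\alpha}\,(n^4\Lambda/\epsilon)^{4\beta}\,\log^{O(1)}(n\Lambda/\epsilon)$$
*operations.*

*Proof.* By (1), the output satisfies $|v|_{H^1(\Omega)}\le2|u_h|_{H^1(\Omega)}$. So Theorem 1 gives $\|b-Dz(v)\|_\infty\lesssim n^4\delta^{1/4}\Lambda\|b\|_\infty$. It suffices to call the solver once with a sufficiently small
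$$\delta\eqsim(n^4\Lambda/\epsilon)^{-4}.\qquad\square\tag{2}$$

Suppose that for each $\gamma<\omega$ there is some $c$ such that dense systems with $\Lambda,\epsilon^{-1}\le n^c$ cannot be solved in $O(n^\gamma)$ operations. Then Corollary 2 yields $2\alpha+(16+8c)\beta\ge\gamma$. Under this hypothesis, geometry-robust solvers have $\alpha\ge\omega/2$, which is the exponent of nested dissection. Every smaller exponent forces an algebraic dependence on the distortion.

We now describe the encoding. Put $D_{ij}:=0$ unless $1\le i,j\le n$. In the rectangle $R:=[0,10n+10]\times[-1,n+2]$, we place the nodes $(x_{ij},i)$ with
$$x_{ij}:=10j+D_{ij},\qquad -1\le i\le n+2,\quad 0\le j\le n+1.$$
So the matrix entries are displacements of the nodes of a regular grid. Let $x_j(y)$ be the piecewise linear function with $x_j(i)=x_{ij}$. The lines $y=i$ and $x=x_j(y)$ cut $R$ into trapezoids, whose horizontal sides have the lengths $W_{ij}:=x_{i,j+1}-x_{ij}\in[8,12]$.

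A continuous function that is affine on the trapezoids of column $j$ has the same horizontal slope $\sigma_j$ on all of them. Summation by parts shows
$$\sum_{j=0}^nW_{ij}\sigma_j=10\sum_{j=0}^n\sigma_j+(Dz)_i,\qquad\text{where } z_j:=\sigma_{j-1}-\sigma_j.\tag{3}$$
So prescribing the values of such a function on the left and right sides of $R$ means prescribing $Dz$. Conversely, for $z\in\mathbb R^n$ we define
$$U_z(x,y):=\chi(y)\sum_{j=1}^nz_j\Big[\big(1-\tfrac j{n+1}\big)x-\big(x-x_j(y)\big)_+\Big],\qquad\chi(y):=\min\{1,\,y+1,\,n+2-y\}.\tag{4}$$
This function is affine on every trapezoid with $0\le y\le n+1$, and its Lipschitz constant is $\lesssim n\|z\|_1$. For $b\in\mathbb R^n$, let $\Gamma_b$ be the piecewise linear function on $\partial R$ that equals $b_i$ at $(10n+10,i)$ for $1\le i\le n$ and vanishes at all other boundary nodes. Then $U_z=\Gamma_{Dz}$ on $\partial R$.

It remains to force discrete functions of moderate energy to behave in this way. It is convenient to work on a parameter rectangle $Q$ with side lengths $\eqsim n$ and elements of size $\eqsim1$. We denote the spline space on $Q$ by $\widehat V$ in both classes and write $\hat v=v\circ G$. We construct a degenerate map $G^0\in\widehat V^2$ and a geometry function $G\in\widehat V^2$ with three properties.

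* **(P1)** $G$ maps $Q$ bijectively onto a rectangle with side lengths $\eqsim n$. On every element,
$$|\nabla G|\lesssim1,\qquad|(\nabla G)^{-1}|\lesssim\delta^{-1},\qquad|\nabla G-\nabla G^0|\le\delta.$$
* **(P2)** $G^0$ maps $Q$ to $R$ and $\partial Q$ to $\partial R$, and $U_z\circ G^0\in\widehat V$ for all $z\in\mathbb R^n$.
* **(P3)** There are points $P_{ij}\in Q$ with $G^0(P_{ij})=(x_{ij},i)$ and $P_{i,0},P_{i,n+1}\in\partial Q$ such that, for every $\hat v\in\widehat V$, the slopes $\sigma_{ij}:=(\hat v(P_{i,j+1})-\hat v(P_{ij}))/W_{ij}$ satisfy
$$|\sigma_{i+1,j}-\sigma_{ij}|\lesssim\delta^{1/4}|v|_{H^1(G(Q))}\qquad\text{for }0\le i<n,\ 0\le j\le n.$$

Rescaling the physical rectangle and the parameter rectangles to the unit square changes $H^1$-seminorms and $\kappa$ only by factors $\eqsim1$. Since we are in the plane, (P1) implies
$$\delta\,|\hat v|_{H^1(Q)}^2\lesssim|v|^2_{H^1(G(Q))}\lesssim\delta^{-1}|\hat v|^2_{H^1(Q)},\tag{5}$$
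and the same estimate holds on each patch.

## 4. A single patch of maximum smoothness

We use the integer grid in the $(s,t)$-plane. Let $\varphi$ be the cardinal B-spline of degree $p$ with support $[0,p+1]$, and let $\Phi:=\sum_{k\ge0}\varphi(\cdot-k)$. This is a smoothed step: $\Phi=0$ on $(-\infty,0]$, $\Phi'>0$ on $(0,p)$, and $\Phi=1$ on $[p,\infty)$. Moreover, $\varphi=\Phi-\Phi(\cdot-1)$.

Put $s_j:=j(p+2)$ and $t_i:=i(p+1)$. Let $Q:=[0,S]\times[t_{-1},T]$, where $S-s_{n+1}$ and $T-t_{n+2}$ are chosen from $\{1,2\}$ such that both side lengths are even. We define
$$Y(t):=-1+\sum_{i=-1}^{n+1}\Phi(t-t_i-1),\qquad w(t):=1-\sum_{i=0}^n\frac{\varphi(t-t_i)}{\varphi(\frac{p+1}2)},$$
$$X(s,t):=\sum_{j=0}^n\big[W_j(t)\,\Phi_j(s)+w(t)\,\varphi_j(s)\big],\tag{6}$$
where
$$W_j:=(x_{j+1}-x_j)\circ Y,\qquad\Phi_j(s):=\Phi(s-s_j-2),\qquad\varphi_j(s):=\varphi(s-s_j-1).$$
Each $x_j\circ Y$ is a constant plus a linear combination of the steps $\Phi(t-t_i-1)$. So $X$ and $Y$ belong to $\widehat V$. Finally, let
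$$G^0:=(X,Y),\qquad G:=(X+\delta s,\;Y+\delta t).$$

We have $Y=i$ on $[t_i,t_i+1]$ and $X=x_j(Y)$ for $s\in[s_j,s_j+1]$. We call these knot spans *flat*, as well as the last span in each direction. The function $w$ takes values in $[0,1]$ and vanishes exactly at the points $\tau_i:=t_i+\frac{p+1}2$, $0\le i\le n$. Since $p\ge2$, we have $Y'(\tau_i)>0$.

The mechanism is as follows. A flat row is mapped to a strip of height $\delta$. In this strip, $w$ shears the grid, which forces functions of moderate energy to be nearly linear between two nodes. Between two flat rows, $w$ pinches one element to width $\delta$, which imposes a further condition. For splines of maximum smoothness, the two flat rows already determine all coefficients in between. So the further condition can only hold if the two slopes agree.

**Lemma 3.** *For every $p\ge2$, these maps satisfy (P1), (P2) and (P3).*

## 5. Consequences for multigrid smoothers

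One might suspect that the difficulty can be passed to the coarse grid. Let $V_c\subset V\cap H_0^1(\Omega)$ be the standard coarse space, obtained by removing every second grid line.

**Theorem 4.** *For the geometry function of Section 4, all $v\in V_c$ satisfy*
$$|v|^2_{H^1(\Omega)}\eqsim\delta^{-1}|v\circ G|^2_{H^1(\widehat\Omega)}.$$

So, on all coarser levels, the stiffness matrix is uniformly equivalent to a multiple of the matrix that ignores the geometry. It was observed in [22, Section 5] that this equivalence can get worse under refinement. Here, the whole loss occurs in the last refinement step.

Let $A$ and $A_c$ be the stiffness matrices on $V\cap H^1_0(\Omega)$ and $V_c$, and let $\Pi$ be the canonical embedding. A smoother is a matrix $Z$, applied as $\underline u\gets\underline u+Z(\underline f-A\underline u)$. We call it *stable* if $\|I-ZA\|_A\le1$. Any sequence of stable steps, such as the hybrid smoother of [22], is again of this form. The two-grid iteration matrix is
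$$\mathcal T:=(I-Z^\top A)(I-\Pi A_c^{-1}\Pi^\top A)(I-ZA).$$

**Corollary 5.** *Consider a system as in Corollary 2 and the discretization of Section 4 with $\delta$ as in (2). Let $Z$ be a stable smoother with $\|\mathcal T\|_A\le q<1$. Assume that $\mathcal W$ operations suffice to set up the Galerkin system and $Z$, and to apply $A$, $Z$ and $Z^\top$. Then the dense system can be solved to the accuracy $\epsilon$ in*
$$O\big((1-q)^{-1}(\mathcal W+N\log N)\log(n\Lambda/\epsilon)\big)$$
*operations.*

*Proof.* By Theorem 4 and the stability of the B-spline basis [6], the matrix $\delta A_c$ is spectrally equivalent to the five-point Laplacian on the coarse control net. A fast Poisson solver [7] therefore applies, in $O(N\log N)$ operations, a symmetric matrix $C$ with $cA_c^{-1}\le C\le A_c^{-1}$ and $c\gtrsim1$. In the $A$-scalar product,
$$0\le I-\Pi C\Pi^\top A\le(1-c)I+c\,(I-\Pi A_c^{-1}\Pi^\top A).$$
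So replacing $A_c^{-1}$ by $C$ gives an iteration with rate at most $1-c(1-q)$.

We start from the function $v_0$ with boundary values $g_b$ and vanishing interior coefficients. Galerkin orthogonality and (5) give $|v_0-u_h|^2_{H^1}\le|v_0|_{H^1}^2\lesssim\delta^{-1}n\|b\|_\infty^2$. Since $\|b\|_\infty\le\|z^*\|_1$, Theorem 1(b) shows that $O((1-q)^{-1}\log\delta^{-1})$ steps yield an iterate with $|v|_{H^1}\lesssim n^2\|z^*\|_1$. Now apply Theorem 1(a). $\square$

Thus, a stable smoother of nearly linear cost with a geometry-independent two-grid rate would solve dense systems in nearly quadratic time.

## 6. Multi-patch discretizations

Across patch interfaces, the functions are only continuous, and refinement adds free coefficients. So the argument of Section 4 does not apply. We replace it by thin curved strips that touch each other more often than their degrees of freedom allow.

Let $c:=(1+T_p)/2$, where $T_p$ is the Chebyshev polynomial. At $\theta_k:=\cos(k\pi/p)$, $0\le k\le p$, we have $c=1$ for even $k$ and $c=0$ for odd $k$. Moreover,
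$$(1-\xi^2)\,c'(\xi)^2=p^2c(\xi)(1-c(\xi)).\tag{7}$$
On $[\theta_1,1]$, the function $c$ is increasing and strictly convex. Let $\lambda$ be its tangent at a rational point $\xi_*\in(\theta_1,1)$, and define $\xi_0,\xi_1$ by $\lambda(\xi_0)=0$ and $\lambda(\xi_1)=1$. We fix $\xi_*$ so close to $1$ that
$$\theta_1<\xi_0<\xi_*<1<\xi_1<2.$$

Next, we define continuous functions $0=c_0\le c_1\le c_2\le c_3=1$ on $[-5,5]$. On $[-2,2]$, let $c_1:=\min\{1,\max\{0,\lambda\}\}$, and let $c_2$ be $c|_{[-1,1]}$, extended by constants. Both vanish for $|\xi|\ge3$ and are linear on the two remaining intervals. They are polynomials between the nodes
$$-5,\;-3,\;-2,\;-1,\;\xi_0,\;1,\;\xi_1,\;2,\;3,\;5.\tag{8}$$
On $[10j,10j+10]$, we use the local coordinate $\xi=x-10j-5$, and likewise for $s$. The lines $t\in\mathbb Z$ and the copies of the nodes (8) divide $Q:=[0,10n+10]\times[-1,9n+10]$ into $O(n^2)$ patches.

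The height function $\phi(x,t)$ is defined by
$$\phi:=i+c_r(\xi)\qquad\text{for }t-9i\in[3r,3r+2],\quad r\in\{0,1,2\},\quad0\le i\le n.$$
We call these double rows of patches *layers*. At $t=-1,\,9n+9,\,9n+10$, we let $\phi=-1,\,n+1,\,n+2$, respectively. On all other rows, $\phi$ is linear in $t$.

Let $\widetilde X$ be the continuous, patchwise bilinear function that equals $x_j(\phi(10j,t))$ on the lines $s=10j$ and equals $s$ at all other patch vertices. Put
$$I_0:=[-5,5],\qquad I_1:=[\xi_0,\xi_1],\qquad I_2:=[-1,1],\qquad m_0:=m_1:=p,\qquad m_2:=1.$$
A *rod* of type $r$ is the part of a layer of type $r$ that lies over one copy of $I_r$. Let $\psi_r$ be piecewise linear with the nodes (8). At the nodes in the interior of $I_r$, it equals a quarter of the smallest distance between two nodes, and at the other nodes it vanishes. We set
$$X:=\widetilde X+\psi_r(\xi)\,\big(1-|t-9i-3r-1|\big)^{m_r}$$
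on the rods, and $X:=\widetilde X$ elsewhere. Finally, let
$$G^0:=\big(X,\phi(X,t)\big),\qquad G:=G^0+(0,\delta t).$$

**Lemma 6.** *For every $p\ge2$ and $\ell\ge0$, these maps are continuous and patchwise polynomial of degree at most $p$ in each variable. They satisfy (P1), (P2) and (P3).*

**Remark 1** (Non-conforming coupling). Theorem 1 also covers the SIPG discretization of [22] on these patches, with matching grids and a penalty parameter $\Sigma\ge Cn\delta^{-3}$ for a sufficiently large $C$. Indeed, after rescaling, (P1) and (5) give $\|\nabla v\|^2_{L_2(\partial\Omega_k)}\lesssim n\delta^{-3}|v|^2_{H^1(\Omega_k)}$. So the SIPG energy satisfies
$$\|v\|_{A}^2\gtrsim\sum_k|v|^2_{H^1(\Omega_k)}+\Sigma\,J(v),$$
where $J(v)$ is the sum of the squared $L_2$-norms of the jumps. Averaging the matching coefficients gives $\bar v\in V$ with the same boundary values and $\sum_k|v-\bar v|^2_{H^1(\Omega_k)}\lesssim n\delta^{-2}J(v)$. Hence $|\bar v|_{H^1(\Omega)}\lesssim\|v\|_A$, and (a) applies to $\bar v$. The SIPG solution minimizes $\|\cdot\|_A$ over a set that contains $u_h$, so it satisfies (b) in this norm.

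**Remark 2** (Assembling). The difficulty is not hidden in the integrals. In both constructions, the energy density is a sum of squares of polynomials, divided by $\det\nabla G$. This determinant is built by sums and products from $\delta$, factors $\eqsim1$ and finitely many fixed non-negative univariate polynomials. Grade each element geometrically towards their zeros, down to width $\delta$. This gives $O(\log^2\delta^{-1})$ boxes on which the determinant varies by a bounded factor. A fixed Gauss rule on these boxes yields an equivalent energy, for which Theorems 1 and 4 remain valid.

## 7. Conclusions and outlook

For every fixed degree $p\ge2$, planar isoparametric discretizations of the Laplace equation contain general dense linear systems, with a bounded number of unknowns per matrix entry. A geometry-robust solver or smoother of nearly linear cost would therefore require a breakthrough in dense linear algebra. Short of that, a convergence theory for fast smoothers has to depend algebraically on the distortion or restrict the geometry functions.

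Three questions remain open. Our constructions need curved grid lines, so they do not cover $p=1$. The single-patch construction does not cover spaces that are finer than the geometry function. Finally, we have not optimized the power of $\kappa$ in Corollary 2, and the true trade-off between $N$ and $\kappa$ is unknown.

## Appendix

We prove Lemma 3, Theorem 4, Lemma 6 and Theorem 1. For a given $\hat v\in\widehat V$, we put
$$E:=|v|_{H^1(G(Q))},\qquad e:=\delta^{1/2}E,$$
and we write $O(e)$ for terms that are pointwise $\lesssim e$ in modulus.

We use two standard facts. First, all norms on the polynomials of bounded degree on an element are equivalent. This includes $L_2$-norms weighted by a fixed non-negative polynomial that is not identically zero. Second, the B-splines that are active on an element are linearly independent there [6]. So their coefficients are bounded by the norm of the spline on that element.

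The first lemma describes the effect of a pinch.

**Lemma 7.** *Let $h\eqsim1$. Every polynomial $f$ of degree at most $p$ satisfies*
$$f(0)^2\lesssim\delta^{1/2}\int_0^h\frac{f(t)^2}{t^2+\delta}\,dt.$$

*Proof.* Denote the integral by $I$. Then $\|f\|^2_{L_2(0,h)}\lesssim I$ and hence $\|f'\|^2_{L_\infty(0,h)}\lesssim I$. On $[0,h\delta^{1/2}]$, the denominator is $\lesssim\delta$. So some point $t$ of this interval satisfies $f(t)^2\lesssim\delta^{1/2}I$. Finally, $|f(0)-f(t)|^2\lesssim\delta I$. $\square$

*Proof of Lemma 3.* For $s\in[s_j,s_{j+1}+1]$, definition (6) gives
$$X=x_j(Y)+W_j\Phi_j+w\varphi_j,\qquad X_s=w\,\Phi'(s-s_j-1)+(W_j-w)\,\Phi'(s-s_j-2).\tag{9}$$

**(P1).** The B-spline recurrence yields
$$\varphi(s)=\tfrac sp\Phi'(s)+\tfrac{p+1-s}p\Phi'(s-1)\le\Phi'(s)+\Phi'(s-1).$$
Since $W_j-w\ge w$, we obtain
$$X_s\ge w\varphi_j\ge0.\tag{10}$$
Put $a:=X_s+\delta$ and $d:=Y'+\delta$. Both are at least $\delta$, and $X$ runs from $0$ to $10n+10$ for every $t$. So $G$ is a diffeomorphism onto a rectangle with side lengths $\eqsim n$, and $\det\nabla G=ad$.

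The function $w+Y'$ is continuous and positive, and it consists of translates of finitely many fixed pieces. So $w+Y'\gtrsim1$. With (9) and (10), this gives
$$|X_t|\lesssim Y'+\varphi_j\lesssim Y'+(w+Y')\varphi_j\lesssim Y'+X_s.$$
Hence $|\nabla G|\lesssim a+d\lesssim1$ and $|(\nabla G)^{-1}|=|\nabla G|/(ad)\lesssim\delta^{-1}$. The last estimate in (P1) is clear.

**(P2).** The mapping properties follow from the above. The function $(X-x_j(Y))_+$ is the part of the sum (6) with indices at least $j$. So the sum in (4), composed with $G^0$, is a spline $F\in\widehat V$. The univariate spline $1-\chi(Y)$ vanishes on $[t_0,t_{n+1}]$. Outside this interval, $w=1$ and $W_j=10$, so $F$ coincides with a univariate spline $F_0(s)$. Thus,
$$U_z\circ G^0=F-(1-\chi(Y))F_0\in\widehat V.$$

**(P3).** Let $P_{ij}:=(s_j,t_i)$ for $j\le n$, and $P_{i,n+1}:=(S,t_i)$. The chain rule gives
$$E^2=\int_Q\frac da\,\hat v_s^2+\frac{(a\hat v_t-X_t\hat v_s)^2}{ad}\,.\tag{11}$$

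*Step 1: flat columns.* Here $a=\delta$, so $\int Y'\hat v_s^2\le e^2$. Hence $\hat v_s=O(e)$ on those elements of a flat column that are not in a flat row. A B-spline in $t$ that is active on the flat row $i$, $0\le i\le n$, is also active on an adjacent span. So $\hat v_s=O(e)$ on the flat columns for all $t\in[t_0,t_n+1]$.

Put $v_j(t):=\hat v(s_j,t)$ and fix $j$. Every B-spline in $s$ that is active on $[s_j,s_{j+1}+1]$ is active on one of the two flat spans, with the single exception of $\varphi_j$. So there is a spline $\gamma(t)$ such that
$$\hat v=v_j+(v_{j+1}-v_j)\Phi_j+\gamma\varphi_j+O(e)\qquad\text{on }[s_j,s_{j+1}+1]\times[t_0,t_n+1].\tag{12}$$
The remainder is a spline, so its derivatives are $O(e)$ as well.

*Step 2: flat rows.* Consider the flat row $i$, $0\le i\le n$, and write $W=W_{ij}$ and $\sigma=\sigma_{ij}$. Here $d=\delta$, so (11) gives $a\hat v_t-X_t\hat v_s=O(e)$. By (5), also $\delta\hat v_t=O(e)$. Thus,
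$$X_s\hat v_t-X_t\hat v_s=O(e).\tag{13}$$
For $s\in[s_j+1,s_j+2]$, we have $\Phi_j=0$. Inserting (9) and (12) into (13) gives
$$\varphi_j'\big[wv_j'+(w\gamma'-w'\gamma)\varphi_j\big]=O(e).$$
For $s\in[s_{j+1}-1,s_{j+1}]$, we have $\Phi_j=1-\varphi_j$. So the same relation holds there with $v_j$, $w$ and $\gamma$ replaced by $v_{j+1}$, $w-W$ and $\bar\gamma:=\gamma-(v_{j+1}-v_j)$. On both spans, $\varphi_j'$ and $\varphi_j'\varphi_j$ are linearly independent. Hence the four functions
$$wv_j',\qquad(w-W)v_{j+1}',\qquad w\gamma'-w'\gamma,\qquad(w-W)\bar\gamma'-w'\bar\gamma$$
are $O(e)$.

On a flat row, $w\gtrsim1$ and $W-w\ge7$. So $v_j'$ and $v_{j+1}'$ are $O(e)$, and $v_{j+1}-v_j=W\sigma+O(e)$. (For $j=n$, we use Step 1 to pass from $s_{n+1}$ to $S$.) Subtracting the fourth function from the third now gives $\gamma'=\sigma w'+O(e)$. Inserting this into the third gives $w'(\sigma w-\gamma)=O(e)$. Since $w'$ is a fixed non-zero polynomial in $t-t_i$, we conclude
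$$\gamma=\sigma_{ij}w+O(e)\qquad\text{on }[t_i,t_i+1].\tag{14}$$

*Step 3: smoothness.* Let $0\le i<n$ and consider the spline
$$\gamma-\sigma_{ij}w-(\sigma_{i+1,j}-\sigma_{ij})\Big[\Phi(t-t_i-1)-\frac{\varphi(t-t_{i+1})}{\varphi(\frac{p+1}2)}\Big].$$
The bracket vanishes on the flat row $i$ and equals $w$ on the flat row $i+1$. So the spline is $O(e)$ on both rows by (14). Only $p$ knot spans lie between them, whereas a B-spline covers $p+1$ spans. Hence the spline is $O(e)$ on all of $[t_i,t_{i+1}+1]$. Evaluation at $\tau_i$ gives
$$\gamma(\tau_i)=\Phi\big(\tfrac{p-1}2\big)(\sigma_{i+1,j}-\sigma_{ij})+O(e),\qquad\text{where }\Phi\big(\tfrac{p-1}2\big)>0.\tag{15}$$

*Step 4: the pinch.* The rectangle $[s_j+1,s_j+2]\times[\tau_i,\tau_i+\frac12]$ lies in one element. On it, $d\gtrsim1$ and $a\lesssim w+\delta\lesssim(t-\tau_i)^2+\delta$. Let $f(t):=\hat v(s_j+2,t)-\hat v(s_j+1,t)$. The Cauchy-Schwarz inequality and (11) give
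$$\int_{\tau_i}^{\tau_i+1/2}\frac{f(t)^2}{(t-\tau_i)^2+\delta}\,dt\lesssim E^2.$$
So $|f(\tau_i)|\lesssim\delta^{1/4}E$ by Lemma 7. By (12), $f=\gamma/p!+O(e)$. Together with (15), this proves (P3). $\square$

*Proof of Theorem 4.* The upper bound is (5). For the lower bound, we expand $\hat v_s$ and $\hat v_t$ in the coarse B-spline bases with open knot vectors. We need two observations about their supports.

* The support of a coarse B-spline of degree $p-1$ touches the boundary or consists of $2p$ fine spans. The first and the last span are flat, and at most $p+1<2p$ consecutive spans are not flat. So the support contains a flat span.
* The support of a coarse B-spline of degree $p$ that vanishes at both end points contains at least four fine spans. So it contains a span that is not flat.

Hence the support of every basis function occurring in $\hat v_s$ contains a fine element that lies in a flat column but not in a flat row. We bound each coefficient on such an element, sum up and use (11). This gives
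$$\|\hat v_s\|^2_{L_2(Q)}\lesssim\int_{\text{flat columns}}Y'\hat v_s^2\le\delta E^2.$$
Likewise, the support of every basis function occurring in $\hat v_t$ contains a fine element that lies in a flat row but not in a flat column. There, $a\gtrsim\varphi_j$ by (10), and $\varphi_j$ does not vanish identically. Therefore,
$$\|\hat v_t\|^2_{L_2(Q)}\lesssim\int_{\text{flat rows}}a^2\hat v_t^2\lesssim\int_{\text{flat rows}}(a\hat v_t-X_t\hat v_s)^2+\|\hat v_s\|^2_{L_2(Q)}\lesssim\delta E^2.\qquad\square$$

We turn to the construction of Section 6. There, $\widetilde X_s\in[\frac12,\frac32]$ and $|\psi_r'|\le\frac14$, so $X_s\in[\frac14,\frac74]$. Hence $(s,t)\mapsto(X,t)$ is a bijection of $Q$. Since $\phi_t\ge0$, the map $G$ is a bijection onto a rectangle with side lengths $\eqsim n$, and
$$\det\nabla G=X_s\,\big(\phi_t(X,t)+\delta\big)\ge\delta/4.\tag{16}$$
Keeping only the vertical derivative of $v$ in the energy, we obtain
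$$\int_Q\frac{(X_s\hat v_t-X_t\hat v_s)^2}{\phi_t(X,t)+\delta}\lesssim E^2.\tag{17}$$

**Lemma 8.** *For every rod of type $r$, there is a polynomial $f$ of degree at most $p/m_r$ such that $\hat v=f(X)+O(e)$ on the rod.*

*Proof.* Consider the quadratic form $\int(X_s\hat v_t-X_t\hat v_s)^2$ on the restriction of $\widehat V$ to the rod. Since $\phi_t=0$ there, its value is $\lesssim e^2$ by (17).

We determine its kernel. A function in the kernel is constant along the level curves of $X$, so $\hat v=f(X)$ with a continuous function $f$. In the interior of the rod, $\psi_r>0$. So $X(s,\cdot)$ is strictly monotone on both halves of the rod, and an interior level curve meets each vertical grid line at most twice. It therefore passes through the interior of an element. There, for fixed $t$, the function $X$ is affine in $s$ and $\hat v$ is a polynomial. Thus $f$ is a polynomial near every interior point of its domain, and hence one polynomial.

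For fixed interior $s$, the degree of $f(X(s,\cdot))$ on each half of the rod is $m_r\deg f$. This shows $\deg f\le p/m_r$. Conversely, $f(X)$ belongs to the kernel for all such $f$.

So the kernel has the fixed dimension $p/m_r+1$. Up to translation, the form depends only on $(D_{ij},D_{i,j+1})\in[-1,1]^2$, and it does so continuously. By compactness, its smallest positive eigenvalue is $\gtrsim1$. Hence the distance of $\hat v$ to the kernel is $\lesssim e$. $\square$

**Lemma 9.** *Let $f_0,f_1,f_3$ be polynomials in $\xi$ of degree at most $1$, and let $f_2$ have degree at most $p$. Then $|f_3'-f_0'|$ is $\lesssim$ the largest modulus of the numbers*
$$(f_1-f_0)(\xi_0),\qquad(f_1-f_3)(\xi_1),\qquad(f_2-f_1)(\xi_*),$$
$$(f_2-f_0)(\theta_k)\ \ (k\text{ odd}),\qquad(f_2-f_3)(\theta_k)\ \ (k\text{ even}).$$

*Proof.* All these quantities are linear functionals on a fixed finite-dimensional space. So it suffices to show $f_3'=f_0'$ when the listed numbers vanish.

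They vanish for the quadruple $(f_0,\,f_0+\mu\lambda,\,f_0+\mu c,\,f_0+\mu)$ with any $\mu\in\mathbb R$. After subtracting such a quadruple, we may assume $f_0=0$ and $f_3=\rho\xi$. The first two conditions give $f_1=\rho\xi_1\lambda$. The conditions at the $p+1$ points $\theta_k$ give
$$f_2=\rho\Big(\xi c+\frac{1-\xi^2}p\,c'\Big),$$
because this polynomial has degree at most $p$ and $(1-\xi^2)c'$ vanishes at every $\theta_k$. Now evaluate $c$ and $c'$ at $\xi_*$. Using $\xi_1=\xi_*+(1-c)/c'$ and (7), we obtain
$$0=(f_2-f_1)(\xi_*)=\rho\Big(\frac{(1-\xi_*^2)c'}p-\frac{c(1-c)}{c'}\Big)=\rho\,(p-1)\frac{c(1-c)}{c'}.$$
Since $p\ge2$ and $0<c(\xi_*)<1$, this implies $\rho=0$. $\square$

*Proof of Lemma 6.* On each patch, $X$ has degree at most $1$ in $s$ and at most $p$ in $t$. For the second component, there are three cases.

* In the layers of type $0$ and in the patch columns with $|\xi|\ge3$, the function $\phi$ does not depend on $x$.
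* On a rod of type $r\in\{1,2\}$, the function $X$ maps the copy of $I_r$ onto itself, where $c_r$ is a polynomial of degree $p/m_r$.
* On all other patches, $X=s$.

In each case, $\phi(X,t)$ has degree at most $p$ in both variables.

**(P1)** follows from $|\nabla G|\lesssim1$ and (16).

**(P2).** The mapping properties are clear. Consider a patch in $[10j,10j+10]\times[9i,9i+9]$, $0\le i\le n$. Then $y:=\phi(X,t)\in[i,i+1]$. In the first of the three cases, $y=\phi(10j,t)$, and the monotonicity of $X$ gives $x_j(y)\le X\le x_{j+1}(y)$. In the other cases, $10j+2\le X\le10j+8$. So $G^0$ maps the patch into one trapezoid, on which $U_z$ is affine. In the first and the last row of patches, $U_z\circ G^0$ is patchwise bilinear. Thus, $U_z\circ G^0\in\widehat V$.

**(P3).** Let $P_{ij}:=(10j,9i)$, and fix $i<n$ and $j$. Lemma 8 gives polynomials $f_0,f_1,f_2$ for the three rods in $[10j,10j+10]\times[9i,9i+9]$. It also gives a polynomial $f_3$ for the next rod of type $0$ above them. We write these polynomials in the local coordinate. They have the degrees required in Lemma 9, and
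$$\sigma_{ij}=f_0'+O(e),\qquad\sigma_{i+1,j}=f_3'+O(e).$$

We follow $v$ along vertical lines $\xi=\text{const}$ in the physical domain, where $|\xi|\le2$. Across any layer, $v$ changes by $O(e)$. Inside a rod, this follows from Lemma 8. Outside, it follows from (17), since $X=s$ and $\phi_t=0$.

In the row of patches between the curves $c_r$ and $c_{r+1}$, we have $X=s$ and $\phi_t=c_{r+1}-c_r$. Call this gap *closed* at $\xi$ if $c_{r+1}-c_r$ vanishes there at least quadratically from one side. In that case, $v$ changes across the gap by $O(\delta^{1/4}E)$. To see this, apply (17), the Cauchy-Schwarz inequality and Lemma 7 to the difference of the two traces, as in Step 4 above.

By construction, the following gaps are closed:

| point | closed gaps | rods that are linked |
|---|---|---|
| $\xi_0$ | $c_1-c_0$ | $f_0$ and $f_1$ |
| $\xi_1$ | $c_2-c_1$ and $c_3-c_2$ | $f_1$ and $f_3$ |
| $\xi_*$ | $c_2-c_1$ | $f_1$ and $f_2$ |
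| $\theta_k$, $k$ odd | $c_1-c_0$ and $c_2-c_1$ | $f_0$ and $f_2$ |
| $\theta_k$, $k$ even | $c_3-c_2$ | $f_2$ and $f_3$ |

At $\theta_k=\pm1$, this uses the extension of $c_2$ by constants. For odd $k$, it uses $\theta_k<\xi_0$. So all numbers in Lemma 9 are $O(\delta^{1/4}E)$, and (P3) follows. $\square$

It remains to combine the three properties.

*Proof of Theorem 1.* We take $G^0$ and $G$ from Lemma 3 or Lemma 6. Then $N\lesssim n^2$, and (P1) gives $\kappa\lesssim\delta^{-1}$ after rescaling. Define
$$g_b\circ G:=\Gamma_b\circ G^0\quad\text{on }\partial Q,\qquad z(v)_j:=\sigma_{0,j-1}-\sigma_{0,j}.$$
In Section 4, the non-zero part of $\Gamma_b\circ G^0$ is a linear combination of the steps $\Phi(t-t_i-1)$. In Section 6, it is linear on each patch edge. So $g_b$ is the trace of a function in $V$. Each control point, each coefficient of $g_b$ and each entry of $z(v)$ takes a bounded number of rational operations.

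To show (a), let $v$ have the boundary values $g_b$. Then $\sum_jW_{ij}\sigma_{ij}=b_i$ for $1\le i\le n$, and $\sum_j\sigma_{0,j}=0$. Using (3) with the slopes $\sigma_{0,j}$, and then (P3), we obtain
$$|b_i-(Dz(v))_i|=\Big|\sum_{j=0}^nW_{ij}(\sigma_{ij}-\sigma_{0,j})\Big|\lesssim n^2\delta^{1/4}E.$$

To show (b), let $v^*:=U_{z^*}\circ G^0\circ G^{-1}$. By (P2), this function belongs to $V$ and has the boundary values $g_b$. The Jacobian of $G^0\circ G^{-1}$ is
$$I-(\nabla G-\nabla G^0)(\nabla G)^{-1},$$
which is uniformly bounded by (P1). So $|\nabla v^*|\lesssim n\|z^*\|_1$ on a rectangle of area $\lesssim n^2$. After rescaling, the minimality of the Galerkin solution gives
$$|u_h|_{H^1(\Omega)}\le|v^*|_{H^1(\Omega)}\lesssim n^2\|z^*\|_1.\qquad\square$$

## References

[1] N. Amsel et al., *Linear systems and eigenvalue problems: open questions from a Simons workshop*, arXiv:2602.05394, 2026.

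[2] I. Babuška and A. K. Aziz, *On the angle condition in the finite element method*, SIAM J. Numer. Anal. 13 (1976), 214–226.

[3] M. Bafna and N. Vyas, *Optimal fine-grained hardness of approximation of linear equations*, arXiv:2106.13210, 2021.

[4] J. R. Bunch and J. E. Hopcroft, *Triangular factorization and inversion by fast matrix multiplication*, Math. Comp. 28 (1974), 231–236.

[5] E. G. Boman, B. Hendrickson and S. Vavasis, *Solving elliptic finite element systems in near-linear time with support preconditioners*, SIAM J. Numer. Anal. 46 (2008), 3264–3284.

[6] C. de Boor, *A Practical Guide to Splines*, revised edition, Springer, 2001.

[7] B. L. Buzbee, G. H. Golub and C. W. Nielson, *On direct methods for solving Poisson's equations*, SIAM J. Numer. Anal. 7 (1970), 627–656.

[8] M. Ding, R. Kyng, M. Probst Gutenberg and P. Zhang, *Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets*, arXiv:2202.05011, 2022.

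[9] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal. 10 (1973), 345–363.

[10] C. Hofreither and S. Takacs, *Robust multigrid for isogeometric analysis based on stable splittings of spline spaces*, SIAM J. Numer. Anal. 55 (2017), 2004–2024.

[11] T. J. R. Hughes, J. A. Cottrell and Y. Bazilevs, *Isogeometric analysis: CAD, finite elements, NURBS, exact geometry and mesh refinement*, Comput. Methods Appl. Mech. Engrg. 194 (2005), 4135–4195.

[12] V. Kučera, *On necessary and sufficient conditions for finite element convergence*, arXiv:1601.02942, 2016.

[13] R. Kyng and P. Zhang, *Hardness results for structured linear systems*, Proceedings of FOCS, 2017.

[14] R. J. Lipton, D. J. Rose and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal. 16 (1979), 346–358.

[15] M. Montardini, G. Sangalli and M. Tani, *Robust isogeometric preconditioners for the Stokes system based on the Fast Diagonalization method*, arXiv:1712.00403, 2017.

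[16] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, github.com/openai/math, 2026.

[17] A. Quiriny, J. Lambrechts, N. Moës, V. Kučera and J.-F. Remacle, *Taming slivers: a robust TFEM framework for reliable computations on degenerate tetrahedral meshes*, arXiv:2606.14301, 2026.

[18] G. Sangalli and M. Tani, *Isogeometric preconditioners based on fast solvers for the Sylvester equation*, SIAM J. Sci. Comput. 38 (2016), A3644–A3671.

[19] J. Sogn and S. Takacs, *Robust multigrid solvers for the biharmonic problem in isogeometric analysis*, arXiv:1802.00220, 2018.

[20] D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl. 35 (2014), 835–885.

[21] S. Takacs, *Robust approximation error estimates and multigrid solvers for isogeometric multi-patch discretizations*, Math. Models Methods Appl. Sci. 28 (2018), 1899–1928.

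[22] S. Takacs, *Fast multigrid solvers for conforming and non-conforming multi-patch Isogeometric Analysis*, arXiv:1902.01818, 2019.

[23] R. Tielen, M. Möller, D. Göddeke and C. Vuik, *A p-multigrid method enhanced with an ILUT smoother and its comparison to h-multigrid methods within Isogeometric Analysis*, arXiv:1901.01685, 2019.

[24] W. Whiteley, *Motions and stresses of projected polyhedra*, Structural Topology 7 (1982), 13–38.
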